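# Spatial Random Trees Have Arbitrary Scaling Limits in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial random tree (SRT) generates images from a finite probabilistic grammar whose rules give the orientation of each split but not its location. We ask what such a model can draw. Condition an SRT with binary pixels on producing a cube of side $n$. Which random grayscale pictures can arise as limits, in the sense of local averages, as $n\to\infty$? We show that in every dimension $D\ge2$ all of them can, and that one finite grammar with a single real parameter suffices. The worst-case error has order $(\log\log n)^{-1/D}$ for random pictures and $(\log n)^{-1/D}$ for deterministic ones, and no bounded number of states improves either order. For $D\ge2$, grammars with rational probabilities produce exactly the limit-computable laws, and they can draw a ball with polynomially small error. In one dimension, no grammar can draw even a linear gray ramp. Our constructions use sparse grammars in which the side length of a subtree serves as memory.

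**Index Terms:** Branching processes, context-free grammars, counter machines, multiscale models, scaling limits.

## I. Introduction

This paper determines the large-scale expressive power of the *spatial random trees* (SRTs) of Pollak, Siskind, Harper, and Bouman [7]. An SRT produces an image by recursive splitting, under the control of a probabilistic context-free grammar (PCFG). To keep the model finite, its authors do not let a state record the size of its region, and do not let a rule say where a split occurs. The geometry is recovered afterwards, from the requirement that the pieces fit together.

It is natural to ask how much control over the picture survives this decision. Can a fixed grammar draw a disk at every large resolution? Can it draw a disk with a random center and radius? Only one of finitely many states passes from a vertex to each child, which suggests a negative answer.

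We show that, for $D\ge2$ and after conditioning on a large cubic domain, there is no restriction at all on the limiting local averages. Every probability law on grayscale pictures is the scaling limit of an SRT, and the grammar can be taken from one sparse one-parameter family. We find the optimal worst-case rates of convergence, and we characterize the limits of grammars with rational probabilities. We also prove that universality fails for $D=1$.

The main tool is the *Emulation Theorem* of Section III. For $D\ge2$, it shows that a finite grammar can keep order $\log n$ bits in the side length of a cube, compute with them, and copy them to subcubes. All this uses a vanishing fraction of the pixels and leaves the probabilities of the computation undistorted.

Earlier work on SRTs [7, 12] concerns inference. Without probabilities, planar SRT grammars are the context-free Kolam grammars [6, 8]. The closest result to ours is that of Průša and Reinhardt [9], who proved that emptiness is undecidable for these grammars. The idea that matching sizes can enforce a computation is theirs. Our problem also requires the computation to succeed at every large size, to steer the whole picture, and to have a prescribed law under conditioning. Related universality theorems are known for scaled shapes in tile self-assembly [11] and for limit measures of cellular automata [5]. To our knowledge, the possible scaling limits of SRTs have not been studied.

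Section II defines scaling limits, and Section III proves the Emulation Theorem. Section IV contains the main results. Section V gives two examples, and Section VI discusses the scope of the results.

## II. Background

### A. SRTs Conditioned on Their Size

A grammar $\mathcal G$ in dimension $D$ has a finite set $\mathcal N$ of nonterminal states, a distribution for the root state, and a distribution on the rules for each $j\in\mathcal N$:

$$j\xrightarrow{d}k,\ell\quad(k,\ell\in\mathcal N,\ 1\le d\le D),\qquad\qquad j\to u\quad(u\in\{0,1\}).$$

The probability $\mathbf P(T)$ of a finite tree is the product of its root and rule probabilities. A terminal rule produces one pixel. A rule of orientation $d$ concatenates the boxes produced by its two children along axis $d$, which requires that they agree in all other side lengths. A tree is ***admissible*** if this requirement holds at every vertex.

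We write $\mu_{\mathcal G,n}$ for the law of the image, conditioned on the tree being admissible and producing a cube of side $n$. It is defined whenever this event has positive probability. The normalizing constant in Eq. (12) of [7] cancels under this conditioning.

### B. Pictures and Scaling Limits

A ***picture*** is a measurable function $f:[0,1]^D\to[0,1]$, up to null sets. A cubic image becomes a picture by rescaling. We compare pictures by

$$\Delta(f,f')=\sup_\phi\Big|\int\phi\,(f-f')\Big|,$$

where $|\phi|\le1$ and $\phi$ is 1-Lipschitz for the maximum norm. Thus $\Delta(f,f')\le\|f-f'\|_1\le1$. This metric gives the weak-* topology, in which the space of pictures is compact and a fine black-and-white pattern is close to gray.

For laws $\mu,\mu'$ on pictures, let $\mathcal W(\mu,\mu')$ be the infimum of $\mathbf E\,\Delta(F,F')$ over all couplings. This Wasserstein distance metrizes convergence in law. We write $\delta_f$ for the point mass at $f$.

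**Definition 1 (Scaling limit).** *A law $\mu$ is the **scaling limit** of $\mathcal G$ if $\mu_{\mathcal G,n}$ is defined for all large $n$ and $\mathcal W(\mu_{\mathcal G,n},\mu)\to0$.*

### C. Schemes

It is convenient to describe grammars without normalizing them. A ***scheme*** has finitely many symbols, one of which is the root. Each symbol has a finite list of alternatives with nonnegative weights. An alternative is a pixel, a single symbol, or a fully bracketed concatenation of symbols along specified axes. Single-symbol alternatives may not form cycles. The weight of a derivation is the product of the weights of its alternatives. Weights are 1 unless stated otherwise.

Phrases such as "one or more copies" and "an odd number of copies" refer to the usual right-recursive definitions, with one bracketing for each number of copies. Distinct copies are derived separately.

**Lemma 1.** *For every scheme in dimension $D\ge2$ there are a grammar and a rational $\lambda>0$ such that the probability of each image with $N$ pixels is $\lambda^{2N-1}$ times the total weight of its derivations. Rational weights give rational probabilities.*

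*Proof.* See Appendix. ■

Consequently, $\mu_{\mathcal G,n}$ is the law of the image when a derivation of a cube of side $n$ is chosen with probability proportional to its weight.

## III. The Side Length as a Hidden State

### A. Splitting Machines

A ***splitting machine*** is a Turing machine which owns a cube, initially $[0,1]^D$, and which has three special kinds of instructions:

- **Toss.** Branch on an independent coin, whose bias is attached to the instruction.
- **Split.** Divide the cube into $3^D$ equal cubes. Each is given to a copy of the machine, which inherits the tape and head position and continues at an instruction specified for that subcube.
- **Halt.** Paint the cube with a specified color, 0 or 1.

A ***lineage*** is a computation path which follows one outcome at each toss and one copy at each split. We call the machine ***linear*** if, on input $1^t$, every lineage halts, uses $O(t)$ tape cells, and splits $O(t)$ times. Every lineage then has length $2^{O(t)}$, since one that repeated a configuration could be continued forever. Let $\nu_t$ be the law of the picture painted on input $1^t$.

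**Theorem 1 (Emulation Theorem).** *Let $D\ge2$. For every linear splitting machine there are a grammar $\mathcal G$ and integers $b,n_0$ with the following property. For $n\ge n_0$ the law $\mu_{\mathcal G,n}$ is defined, and an image $U$ with this law can be coupled with a random integer $t$ and a picture $F$, whose conditional law given $t$ is $\nu_t$, so that*

$$\frac{\log_2n}{b}-2\le t\le\frac{\log_2n}{b},\qquad \|U-F\|_1\le6D\,2^{-t}.\tag{1}$$

*The state set, $b$, and $n_0$ do not depend on the biases of the coins. The rule probabilities are affine functions of the biases, with rational coefficients.*

The rest of this section is the proof.

### B. Storing Counters in an Integer

We first replace the machine by a ***counter program***. It has $c\ge3$ counters, and its instructions are increment, decrement, branch on zero, toss, split, and halt. It starts with $Q=2^t$ in counter 1 and zero in the others.

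This is the standard simulation [3]. The two halves of the tape are stored as integers, which are multiplied and divided by constants using a spare counter. The input is obtained by halving $Q$ repeatedly. We adopt the convention that a split divides every counter by 3, and we have the program triple its counters just before each split.

There is an integer $\kappa\ge1$ such that, for all large $t$ and on every lineage,

$$\text{every counter},\quad\text{the number of instructions},\quad\text{and}\quad3^{\text{number of splits}}\quad\text{are at most }Q^\kappa.\tag{2}$$

From now on, $Q$ ranges over $1,2,4,\ldots$. The ***scale*** $Q(s)$ of a positive integer $s$ is the largest power of two dividing it. Adding or subtracting an even multiple of $Q(s)$ preserves the scale, as does exact division by 3.

Using the moduli of Gödel's $\beta$-function, define the following polynomials in $Q$:

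$$q_i=1+i\,c!\,Q^\kappa,\qquad L=2Q\prod_{i=1}^cq_i,\qquad L_i=L/q_i\qquad(1\le i\le c).$$

The $q_i$ are coprime to 6. They are also pairwise coprime: a common prime factor of $q_i$ and $q_j$ would divide $(j-i)c!\,Q^\kappa$, hence $c!\,Q^\kappa$, hence 1. Therefore $L_i$ is invertible modulo $q_i$, and $3\nmid L$.

For an integer $s$ of scale $Q$, define its ***counters*** $x_i\in\{0,\ldots,q_i-1\}$ by

$$s+x_iL_i\equiv0\pmod{q_i}.\tag{3}$$

The following facts are immediate from (3). All the operations in them preserve the scale.

- **(F1)** Subtracting $mL_i$ from $s$ adds $m$ to $x_i$ modulo $q_i$ and leaves the other counters unchanged. Subtracting a multiple of $L$ changes no counter.
- **(F2)** $x_i=0$ if and only if $q_i\mid s$.
- **(F3)** Exactly one of $s-L$, $s-2L$, $s-3L$ is divisible by 3. If every $x_i$ is divisible by 3, then one third of that number has counters $x_i/3$.

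### C. Strips and Frames

We now construct planar blocks, with all pixels 0, which perform these operations. Sizes are written as (height, width). A *row* concatenates blocks of equal height, and a *stack* concatenates blocks of equal width. A set of sizes is ***available*** if some symbol derives precisely those sizes. It is ***exact*** if, moreover, each size has just one derivation.

**Example 1.** Let $E$ be either a pixel or a stack of two rows, each with two copies of $E$. By induction, the four copies are squares and must be equal. Hence $E$ derives the squares whose side is a power of two. A row of an odd number of copies of $E$ therefore has size $(Q(s),s)$. For instance, a row of width 24 must have height 8. Such a strip reads the scale of any side to which it is attached. ■

Call a polynomial ***positive*** if it is nonzero, has nonnegative integer coefficients, and has no constant term.

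**Lemma 2.** *(i) For every positive polynomial $g$ and every $1\le i\le c$, the following sets are exact. In each of them, $Q$ means $Q(s)$.*

$$R_g=\{(g(Q),s):s\ge1\},\qquad Z_i=\{(L,s):q_i\mid s\},\qquad \bar Z_i=\{(L,s):q_i\nmid s,\ s>2Qq_i\}.$$

*(ii) For all integers $a,b\ge2$, the following sets are available:*

$$A=\bigcup_Q\{(y,n):Q^a\le y\le2Q^a,\ Q^b\le n\le2^{b+1}Q^b\},$$

$$B=\{(y,s):Q(s)^a\le y\le2Q(s)^a\}.$$

*Proof.* See Appendix. ■

A planar set $R$ gives a $D$-dimensional ***slab*** $R^{d,d'}$. Place a block of $R$ with its height along axis $d$ and its width along axis $d'$, and take one or more copies along each remaining axis in turn. Sides $d$ and $d'$ of the slab form a pair in $R$, and its other sides are arbitrary. If $R$ is exact, each such size has one derivation.

We define $\mathrm{Frame}(R,R';X)$ as follows. Start with a box derived from $X$. For $d=2,\ldots,D$, attach a slab $(R')^{d,1}$ along axis $d$. Finally, attach a slab $R^{1,2}$ along axis 1. If the inner box is a cube of side $s'$, the only constraints on the thicknesses $y_1,\ldots,y_D$ of the slabs are

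$$(y_d,s')\in R'\quad(d\ge2),\qquad(y_1,s'+y_2)\in R.\tag{4}$$

Suppose that $g$ is positive, that $g(Q)$ is always an even multiple of $Q$, and that $R\subseteq R_g$ is exact. We abbreviate

$$[g,R]X=\mathrm{Frame}(R,R_g;X),\qquad[g]X=[g,R_g]X.$$

**Lemma 3.** *If the inner box of $[g,R]X$ is a cube, then the outer box is a cube whose side has the same scale. For an outer side $s$ of scale $Q$, the inner side must then be $s-g(Q)$. The slabs have exactly one derivation if $s>g(Q)$ and $(g(Q),s)\in R$, and none otherwise.*

*Proof.* Let the inner side $s'$ have scale $Q$. By (4), $y_d=g(Q)$ for $d\ge2$. The number $s'+g(Q)$ also has scale $Q$, so (4) forces $y_1=g(Q)$. The remaining assertions follow from (4) and exactness. ■

### D. Proof of the Emulation Theorem

*1) The instruction symbols.* Introduce one symbol for each instruction of the counter program, with the alternatives in Table I. There, $X$ and $X'$ are the symbols of the instructions to be executed next. The expression $Y$ is the $3\times\cdots\times3$ array of the symbols at which the copies continue, concatenated first along axis 1, then along axis 2, and so on.

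TABLE I. ALTERNATIVES FOR THE INSTRUCTION SYMBOLS.

| Instruction | Alternatives |
|---|---|
| increment $x_i$ | $[L_i]X$ |
| decrement $x_i$ | $[(q_i-1)L_i]X$ |
| branch on $x_i=0$ | $[L,Z_i]X$ and $[L,\bar Z_i]X'$ |
| toss with bias $\theta$ | $[L]X$ with weight $\theta$, and $[L]X'$ with weight $1-\theta$ |
| split | $[L]Y$, $[2L]Y$, and $[3L]Y$ |
| halt with color $u$ | a cube of color $u$ |

A cube of color $u$ is either a pixel or a smaller such cube extended by a layer of thickness one along each axis in turn. This gives one derivation for each side length.

Every instruction symbol derives only cubes. This follows by induction on the derivation, using Lemma 3 for the frames. In the array $Y$, three cubes concatenated along axis 1 share side 2 and are therefore equal. All later concatenations require equality of side 1. Thus all $3^D$ cubes are equal, and their union is a cube.

Now read a derivation from the top, at a symbol whose cube has side $s$. Suppose that the counters of $s$ are those of the program, and that $s$ exceeds $3L$. By Lemma 3, (F1)–(F3), and (2), the derivation executes the instruction correctly. Exactly one alternative applies, except at a toss, where both apply with the correct weights.

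We precede the program by a prologue. Its first $c$ symbols have the single alternatives $[L,Z_1],\ldots,[L,Z_c]$, which check that all counters are zero. Its last symbol applies $[QL_1]$, which sets $x_1=Q$, and passes to the first instruction. Let $X_0$ be the first symbol of the prologue. It too derives only cubes.

*2) The root.* Choose an integer $a\ge2$ such that

$$Q^a\ge(c+Q+3Q^\kappa)L\quad\text{for all large }Q,\tag{5}$$

and put $b=a+\kappa+1$. The root symbol has the single alternative $\mathrm{Frame}(A,B;X_0)$.

Suppose that the root derives a cube of side $n$. The inner box is a cube, say of side $s$, so every slab has thickness $y=n-s$. The intervals $[Q^a,2Q^a]$ are disjoint for different $Q$. Hence the conditions imposed by $A$ and $B$ refer to the same $Q$, and (4) becomes

$$Q=Q(s),\qquad Q^a\le n-s\le2Q^a,\qquad Q^b\le n\le2^{b+1}Q^b.\tag{6}$$

Call $s$ a *valid start* if it satisfies (6) and all its counters are zero. The prologue excludes every other $s$. For a valid start, $t=\log_2Q$ lies in the range stated in (1).

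Valid starts exist for all large $n$. Indeed, choose $Q$ with $Q^b\le n<2^bQ^b$. By (5), the interval $[n-2Q^a,n-Q^a]$ contains an odd multiple of $L/2$. This number has scale $Q$ and is divisible by every $q_i$.

*3) The computation fits.* Fix a valid start and follow a lineage. The root frame has thickness at most $2Q^a$. By (2) and (5), the later frames have total thickness at most $Q^a$.

Compare the current cube of the derivation with the *ideal cube*, namely the cube owned by the machine, magnified $n$ times. Consider the largest distance between corresponding faces. Removing a frame increases it by at most the thickness of that frame. Trisection does not increase it, since the new faces are the same convex combinations of the old ones in both cubes. The distance is therefore always at most $3Q^a$.

The ideal cube has side at least $n/Q^\kappa\ge Q^{a+1}$. For large $Q$, the actual cube thus has side at least $Q^{a+1}-6Q^a>Q^a$. This exceeds both $3L$ and the thickness of the next frame. By induction along the lineage, no instruction is ever blocked.

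*4) The law.* It follows that, for each valid start $s$, the derivations of side $s$ from $X_0$ correspond bijectively to the complete runs of the program on input $Q(s)$. The weight of a derivation is the probability of the run. The root frame may have several derivations, but their number depends only on $n$ and $s$.

Choose a derivation of side $n$ with probability proportional to its weight. Given $s$, the corresponding run paints a picture $F$ with law $\nu_t$. Each final cube of the derivation has the color prescribed by $F$, and covers all of its ideal cube except a fraction at most $6DQ^a/Q^{a+1}$. Hence $\|U-F\|_1\le6D/Q$.

Lemma 1 converts the scheme into a grammar. A bias occurs only in a pair of alternatives whose weights sum to one. The construction in Lemma 1 therefore works with one $\lambda$ for all biases, and gives the stated affine dependence. ■

## IV. The Scaling Limits of SRTs

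Theorem 1 implies that, for every law $\mu$,

$$\mathcal W(\mu_{\mathcal G,n},\mu)\le\max_t\big(6D\,2^{-t}+\mathcal W(\nu_t,\mu)\big),\tag{7}$$

where $t$ runs over the integers allowed by (1). To construct scaling limits, it remains only to design machines.

### A. Every Law Is a Scaling Limit

We need a halftoning lemma.

**Lemma 4.** *Let $D\ge2$ and $k=3^\ell$. There is a measurable map taking each picture $f$ to a binary image $\mathbf w$ of side $k$ with $\Delta(f,\mathbf w)\le2/k$.*

*Proof.* See Appendix. ■

**Theorem 2 (Universality Theorem).** *For each $D\ge2$ there are constants $C,n_0$ and a family of grammars $\mathcal G_\theta$, $\theta\in[0,1]$, with a common finite state set and probabilities affine in $\theta$, such that the following hold.*

*(i) For every law $\mu$ on pictures there is a $\theta$ with*

$$\mathcal W(\mu_{\mathcal G_\theta,n},\mu)\le C(\log\log n)^{-1/D}\quad\text{for all }n\ge n_0.$$

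*(ii) For every picture $f$ there is a $\theta$ with*

$$\mathcal W(\mu_{\mathcal G_\theta,n},\delta_f)\le C(\log n)^{-1/D}\quad\text{for all }n\ge n_0.$$

*Proof.* We encode the target in the digits of $\theta$ and let the machine recover them by sampling. This use of a real parameter is familiar in complexity theory; see, e.g., [1].

In case (i), for each $k=1,3,9,\ldots$, apply Lemma 4 to a sample from $\mu$. Round the probability of each of the $2^{k^D}$ possible images down to a multiple of $4^{-k^D}$, and assign the missing mass to any one image. The result is the uniform distribution on a list of $4^{k^D}$ images, with repetitions. Its distance from $\mu$ is at most $2/k+2^{-k^D}\le3/k$. In case (ii), the list for $k$ has a single entry, the halftone of $f$.

Form a bit sequence $\beta_1\beta_2\cdots$ consisting of one bit which specifies the case, followed by the lists in order. The part ending with the list for $k$ has length at most $2\cdot8^{k^D}$ in case (i), and at most $3k^D$ in case (ii). Set

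$$\theta=\sum_{i\ge1}2\beta_i3^{-i}.$$

On input $1^t$, the machine tosses a coin of bias $\theta$ exactly $27^t$ times. By Chebyshev's inequality, the observed frequency is at distance less than $3^{-t}/2$ from $\theta$, except with probability at most $3^{-t}$. The $2^t$ intervals at level $t$ of the Cantor set are at least $3^{-t}$ apart. The machine finds the nearest one and so, outside the exceptional event, obtains $\beta_1,\ldots,\beta_t$.

It takes the last complete list among the decoded bits, say the one for $k=3^\ell$, and selects a uniform entry with fair coins. It then splits $\ell$ times. Each copy records its position and halts with the color of the corresponding pixel. If no list is complete, the machine halts with color 0.

This machine is linear, and it depends on the target only through $\theta$. When decoding is correct, the list for $3k$ does not fit in $t$ bits. Hence $2\cdot8^{(3k)^D}>t$ in case (i), and $3(3k)^D>t$ in case (ii). The distance of $\nu_t$ from the target is at most $3/k+3^{-t}$, which is $O((\log t)^{-1/D})$ and $O(t^{-1/D})$, respectively. Now apply (7). ■

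If $f$ takes only the values 0 and 1, then $\|f'-f\|_1=\int(f'-f)(1-2f)$ for every picture $f'$. Weak-* convergence to $f$ therefore implies $L^1$ convergence. By Skorokhod's representation theorem, the convergence in law in Theorem 2 also holds in the $L^1$ topology whenever the target is almost surely black and white.

### B. The Rates Are Optimal

The next theorem allows all the probabilities of the grammar to vary, and to depend on $n$.

**Theorem 3.** *For all $D,K\ge1$ there is an $\varepsilon>0$ with the following property. For each large $n$ there are a law $\mu$ and a picture $f$, depending on $n$, such that*

$$\mathcal W(\mu_{\mathcal G,n},\mu)\ge\varepsilon(\log\log n)^{-1/D},\qquad\mathcal W(\mu_{\mathcal G,n},\delta_f)\ge\varepsilon(\log n)^{-1/D}$$

*for every grammar $\mathcal G$ with at most $K$ nonterminal states for which $\mu_{\mathcal G,n}$ is defined.*

*Proof.* We use Warren's method [13]. In the form given in [4], his bound says that $m$ real polynomials of degree at most $p$ in $J\le m$ variables have at most $(8epm/J)^J$ sign patterns, zeros included.

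Let $F_1,\ldots,F_m$ be real functions of the image. The expectation $\mathbf E_{\mathcal G}F_i$ under $\mu_{\mathcal G,n}$ has the sign of $\sum_{\mathbf u}\mathbf P(\mathbf u)F_i(\mathbf u)$, where the sum is over images of side $n$. This is a polynomial of degree at most $2n^D$ in the $J=3K+DK^3$ parameters of the grammar.

Treat a zero sign as negative. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. For a suitable $C_1=C_1(D,K)$ and all $m\ge C_1\log n$, we have $m\ge J$ and $(16en^Dm)^Je^{-m/8}<1$. Thus there is a $\sigma\in\{\pm1\}^m$ such that, for every grammar under consideration,

$$I=\{i:\sigma_i\mathbf E_{\mathcal G}F_i\le0\}\quad\text{has at least }m/4\text{ elements}.\tag{8}$$

In a metric space, call $\max(0,\rho-\mathrm{dist}(\cdot,z))$ the *tent* of radius $\rho$ at $z$. By the triangle inequality, a sum of such tents with coefficients in $\{0,\pm1\}$ is 1-Lipschitz if their centers are at least $2\rho$ apart.

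*The picture.* Divide $[0,1]^D$ into $m=k^D$ equal cells, with $k$ minimal such that $m\ge C_1\log n$. Let $\phi_i$ be the tent of radius $1/(2k)$ at the center of cell $i$. Its integral is $\gamma k^{-D-1}$, where $\gamma=1/(2D+2)$. Apply (8) to $F_i(\mathbf u)=\int\phi_i(\mathbf u-\frac12)$, and let $f=(1+\sigma_i)/2$ on cell $i$. The test function $\sum_{i\in I}\sigma_i\phi_i$ gives

$$\mathbf E_{\mathcal G}\Delta(U,f)\ge\sum_{i\in I}\Big(\tfrac12\gamma k^{-D-1}-\sigma_i\mathbf E_{\mathcal G}F_i\Big)\ge\frac{\gamma}{8k}.$$

Here $k=O((\log n)^{1/D})$.

*The law.* Take a maximal set of binary images of side $k$ which pairwise differ in more than $k^D/4$ pixels. By the bound on Hamming balls, it has at least $e^{k^D/8}$ elements. Testing against signed sums of the $\phi_i$ shows that these images are at least $2\rho$ apart in $\Delta$, where $\rho=\gamma/(8k)$. With $k=O((\log\log n)^{1/D})$, we can select $2m$ of them, $\mathbf w_1^\pm,\ldots,\mathbf w_m^\pm$, where $m\ge C_1\log n$.

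Let $F_i$ be the tent of radius $\rho$ at $\mathbf w_i^+$ minus the one at $\mathbf w_i^-$. Take $\sigma$ from (8), and let $\mu$ be uniform on the images $\mathbf w_i^{\sigma_i}$. The 1-Lipschitz function $\sum_{i\in I}\sigma_iF_i$ has mean at least $\rho/4$ under $\mu$ and at most 0 under $\mu_{\mathcal G,n}$. Therefore $\mathcal W(\mu_{\mathcal G,n},\mu)\ge\rho/4$. ■

### C. Grammars with Rational Probabilities

There are only countably many grammars with rational probabilities, so they cannot produce every law. We show that computability is their only limitation.

Identify a finite nonempty list of binary cubic images with the uniform distribution on its entries. As in [5], call a law ***limit-computable*** if an algorithm prints a sequence of finite approximations, here lists, which converges to it. No bound on the rate is required.

**Theorem 4.** *For $D\ge2$, a law on pictures is the scaling limit of a grammar with rational probabilities if and only if it is limit-computable.*

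*Proof.* For a rational grammar, $\mu_{\mathcal G,n}$ has rational probabilities, which can be computed by enumerating the trees with $n^D$ leaves. It can therefore be printed as a list with repetitions. This proves necessity.

Conversely, suppose that an algorithm prints lists converging to $\mu$. On input $1^t$, our machine runs the algorithm for $t$ steps and takes the last complete list. If there is none, it halts with color 0. The list has at most $t$ entries, each of side at most $t$. The machine selects an entry by reducing a uniform $t$-bit integer modulo the length of the list. It then splits $t$ times, and each copy takes the color of that entry at the center of its own cube.

This machine is linear and uses only fair coins. The selection has total variation error at most $t2^{-t}$, and the painting has $L^1$ error at most $Dt3^{-t}$. The index of the list tends to infinity with $t$. Hence $\nu_t\to\mu$, and (7) completes the proof. ■

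### D. The One-Dimensional Case

For $D\ge2$, two subtrees with the same root state usually cannot be exchanged, because their boxes do not fit. For $D=1$ they always can, and this rules out universality.

**Theorem 5.** *Let $D=1$ and $f(x)=x$. For every $K$ there are $\varepsilon_K>0$ and $n_K$ such that $\mathcal W(\mu_{\mathcal G,n},\delta_f)\ge\varepsilon_K$ whenever $\mathcal G$ has at most $K$ nonterminal states, $n\ge n_K$, and $\mu_{\mathcal G,n}$ is defined.*

*Proof.* See Appendix. ■

## V. Illustrations

The slow rates in Theorems 2 and 3 come from having to describe an arbitrary target with finitely many parameters. For targets painted by a simple machine, Theorem 1 gives polynomial rates. Let $D\ge2$.

### A. A Ball

Let the machine split $t$ times, and let each copy paint its cube 1 if its center lies in the ball inscribed in $[0,1]^D$. The test uses integers with $O(t)$ digits, and the $L^1$ error is $O(3^{-t})$. By (1), there is a rational grammar which produces images of every large side $n$, each of which differs from the ball on a fraction $O(n^{-1/b})$ of the domain. This conclusion depends only on which rules have nonzero probability, so it requires no tuning of parameters.

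### B. A Random Ball

Let the machine first use $t$ fair coins for the radius and for each coordinate of the center, and then proceed as above. We obtain a rational grammar whose scaling limit is a ball with independent uniform center and radius, clipped to the unit cube. The error is again $O(n^{-1/b})$ for some $b$. Distant parts of the image agree on the center and radius to order $\log n$ bits, although the number of states is fixed.

## VI. Discussion and Conclusions

### A. Fixed-Tree Models

In a homogeneous model on a fixed quadtree, of the kind underlying [2], the blocks at a given level have at most $|\mathcal N|$ conditional laws. In a conditioned SRT, the law of a block is determined by its state together with its size. The Emulation Theorem shows that, for $D\ge2$, small differences in size can carry the state of a computation. Leaving size information out of the states, as in [7], thus keeps the grammar finite without depriving it of that information.

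### B. Limitations and Open Questions

Our theorems concern macroscopic pictures on cubic domains. They do not say which textures an SRT can produce at the scale of single pixels. We have not tried to minimize the number of states or the exponent $b$, and the construction is not intended for practical image sizes.

Our grammars are sparse, as are those in the experiments of [7], and the proof relies on the absent rules. We leave open which pictures can arise when every rule has positive probability.

## Appendix

### Proof of Lemma 1

Introduce a new symbol for each proper subexpression, so that all concatenations are binary. Remove single-symbol alternatives by substitution, which terminates because they form no cycles. Merge identical rules by adding their weights. These steps preserve the total weight of every image.

We now rescale the weights, as is done for strings in [10]. Choose a rational $\lambda>0$ such that $\lambda$ times the total weight of the rules of any symbol is less than 1, and multiply every rule weight by $\lambda$. Add states $e_1,e_2$ with the probability-one rules $e_1\to0$ and $e_2\xrightarrow{2}e_1,e_1$. Assign the remaining probability of each old symbol $j$ to $j\xrightarrow{1}e_1,e_2$. The two children of this rule disagree in side 2, so no admissible tree uses it.

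Give the root symbol root probability one. A tree with $N$ leaves uses $2N-1$ rules, which proves the claim. ■

### Proof of Lemma 2

*(i) The exact sets.* We first show that $E_{g,h}=\{(g(Q),h(Q)):Q=1,2,4,\ldots\}$ is exact for all positive polynomials $g,h$.

For monomials $Q^i,Q^j$, a block is either a pixel or a stack of $2^i$ rows, each with $2^j$ blocks. By induction, equal heights force a common $Q$ within each row, and equal widths force a common $Q$ between rows. The result has size $((2Q)^i,(2Q)^j)$ and a unique derivation.

In general, write $g$ and $h$ as sums of monomials with repetitions. Form one row for each monomial $Q^i$ of $g$, containing a block $E_{Q^i,Q^j}$ for each monomial $Q^j$ of $h$. Stack these rows. Since $Q^i$ and $h(Q)$ are strictly increasing, all blocks again have the same $Q$.

Now $R_g$ is a row of an odd number of blocks $E_{g,Q}$. Since $q_i$ is odd, $Z_i$ is a row of an odd number of blocks $E_{L,Qq_i}$. Both are exact.

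For $\bar Z_i$, note first that the set of all squares is exact: a square is a pixel, or a smaller square extended by a column and then by a row. Let $H$ be a square stacked on one or more strips $R_{2Q}$. Its sizes are the pairs $(vQ,uQ)$ with $u<v$ odd, each derived once. Form a row consisting of

- one block $H$,
- zero or one block $E_{Qq_i,\,Q(q_i+1)}$, and
- one or more blocks $E_{Qq_i,\,2Qq_i}$.

The height is $Qq_i$, which has scale $Q$. The block $H$ therefore has the same $Q$, with $v=q_i$. The width of the row is $Q$ times

$$u+\eta(q_i+1)+2q_im,\qquad u\in\{1,3,\ldots,q_i-2\},\quad\eta\in\{0,1\},\quad m\ge1.$$

This expression runs exactly once through the odd integers greater than $2q_i$ which are not divisible by $q_i$. Finally, stack the row on a strip $R_g$, where

$$g=L-Qq_i=Qq_i\Big(2\prod_{j\ne i}q_j-1\Big)$$

is a positive polynomial. The result is $\bar Z_i$.

*(ii) The available sets.* Use the recursion for monomials with additional base cases. With exponents $(a,1)$ and base sizes $\{1,2\}\times\{1\}$, it gives the sizes $(y,Q)$ with $Q^a\le y\le2Q^a$. With exponents $(a,b)$ and base sizes $\{1,2\}^2$, it gives all integer sizes in the sets $[Q^a,2Q^a]\times[Q^b,2Q^b]$.

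The same induction applies. Since $a,b\ge2$, the height of a block determines $Q$, and so does the width of a row. Moreover, sums of integers from an interval fill the corresponding larger interval.

A row of an odd number of blocks of the first kind gives $B$. A row of between 1 and $2^b$ blocks of the second kind gives $A$. ■

### Proof of Lemma 4

Order the $k^D$ cells so that every ternary cube of level $m\le\ell$ consists of consecutive cells. Let $S_i$ be the sum of the averages of $f$ over the first $i$ cells, and put $w_i=\lfloor S_i\rfloor-\lfloor S_{i-1}\rfloor\in\{0,1\}$. This map is measurable. By telescoping, the integral of $f-\mathbf w$ over each of these ternary cubes has absolute value at most $k^{-D}$.

Given a test function $\phi$, let $\phi_m$ be constant on each cube of level $m$, with the value of $\phi$ at its center. Then $|\phi_0|\le1$, $|\phi_m-\phi_{m-1}|\le3^{-m}$, and $|\phi-\phi_\ell|\le1/(2k)$. There are $3^{mD}$ cubes of level $m$. Since $D\ge2$,

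$$\Big|\int\phi\,(f-\mathbf w)\Big|\le k^{-D}\sum_{m=0}^{\ell}3^{m(D-1)}+\frac1{2k}\le\frac2k.\qquad■$$

### Proof of Theorem 5

Put $r=8K^2+1$ and $\delta=1/(4r^2)$, and let $n\ge2r^2$. Draw a tree conditioned on having $n$ leaves, and place $r$ labeled marks independently and uniformly on its leaves. Let $S$ be the event that the marks are pairwise at least $\delta n$ apart. A union bound gives

$$\Pr(S)\ge1-\binom r2\Big(2\delta+\frac1n\Big)\ge\frac12.$$

Call a vertex a *fork* if it has two children and both have marked descendants. On $S$ there are $r-1=8K^2$ forks. We define an exchange on each marked tree in $S$, making all choices by a fixed rule.

*Case 1: Two forks have the same state, and neither is an ancestor of the other.* Exchange their subtrees. Each contains at least two marks.

*Case 2: There is no such pair.* Then at most $K$ forks have no fork below them, so at most $K$ paths from the root cover all forks. One of these paths contains eight forks $\alpha_1,\ldots,\alpha_8$, listed from the top, with the same state.

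For each $i\le7$, the yield of $\alpha_i$ contains a mark to the left or to the right of the yield of $\alpha_{i+1}$. The same side occurs for four values of $i$. Choose an intermediate fork $\alpha_j$ which separates the first two of these from the last two. Exchange the part of the tree between $\alpha_1$ and $\alpha_j$ with the part between $\alpha_j$ and $\alpha_8$. The yield of $\alpha_1$ changes as

$$x_1x_2\,z\,y_2y_1\ \longmapsto\ x_2x_1\,z\,y_1y_2,$$

where either $x_1$ and $x_2$, or $y_1$ and $y_2$, each contain two marks.

In both cases the marks move with their leaves. The exchange preserves the root state and the multiset of rules, and hence the probability of the marked tree. The vertices at which we cut remain forks, so the exchange can be undone by specifying two or three forks of the new tree. The map is therefore at most $r^3$-to-one. After rescaling to $[0,1]$, it translates two disjoint intervals of length at least $\delta$, with their contents, and reverses their order.

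Call an image $\mathbf u$ *good* if $|\int_I(\mathbf u-f)|<\delta^2/2$ for every interval $I$, and *bad* otherwise. In a good image, the average over an interval of length at least $\delta$ differs from the midpoint of that interval by less than $\delta/2$. Of two disjoint such intervals, the left one thus has the strictly smaller average. The images before and after an exchange cannot both be good. It follows that

$$\tfrac12\le\Pr(S)\le(1+r^3)\Pr(\text{the image is bad}).$$

If $I$ witnesses that $\mathbf u$ is bad, use the test function $\max(0,\eta-\mathrm{dist}(x,I))$ with $\eta=\delta^2/4$. It gives $\Delta(\mathbf u,f)\ge\eta\delta^2/2-\eta^2=\delta^4/16$. Hence

$$\mathcal W(\mu_{\mathcal G,n},\delta_f)=\mathbf E\,\Delta(U,f)\ge\frac{\delta^4}{32(1+r^3)}.\qquad■$$
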